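\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ud}{\mathrm{d}}

\title{Sampling from multi-modal distributions in fixed dimension
with optimal query complexity in the accuracy and logarithmic
dependence on the mode separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a multi-modal density $\mu\propto e^{-V}$ in fixed dimension $d$, with a fixed budget of evaluations of $V$ and no knowledge of the constants of the problem. For semi-log-convex and dissipative targets, Vacher, Chehab and Korba reach Kullback--Leibler error $\epsilon$ at a cost that is polynomial in $1/\epsilon$ and in the distance between the modes. Under weaker assumptions, we give a sampler that needs $(d/4+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ queries, and we prove that the constant $d/4$ is optimal. The start-up cost is $O(Q\log Q)$, where $Q$ is an effective number of modes multiplied by the logarithm of the parameters. For general Gaussian mixtures, $Q$ is logarithmic in the distance between the modes. We also determine the price of not knowing the constants: it is exactly the factor $\log Q$.
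\end{abstract}

\section{Introduction}

Let $V:\R^d\to\R$ be a potential with $\int e^{-V}<\infty$, and let $\mu\propto e^{-V}$. A sampler evaluates $V$ at $n$ points of its choice and returns a random point with law $\hat p$. We ask how large the budget $n$ must be for $\KL(\mu,\hat p)=\int\mu\log(\mu/\hat p)$ to be at most $\epsilon$. The dimension is fixed throughout. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

\paragraph{Log-concave distributions}
When $V$ is smooth and strongly convex, the problem is cheap in fixed dimension. At constant accuracy, the number of queries is at most logarithmic in the condition number \citep{chewi2023}. If that number is allowed to be random and unbounded, exact samples can be drawn at a comparable expected cost \citep{ou2026}.

\paragraph{Multi-modal distributions}
Without convexity, the cost can be exponential in $d$ \citep{lee2018,chak2024,hezhang2025}. \citet{vacher2025} showed that it is nevertheless polynomial in all the other parameters, and that the sampler does not need to know them. They assume
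\begin{equation}\label{eq:vck_ass}
\nabla^2V(x)\preceq\beta I_d,\qquad \langle\nabla V(x),x\rangle\ge a\|x\|^2-b\qquad (x\in\R^d),
\end{equation}
with $a>0$ and $b\ge0$. Every finite Gaussian mixture satisfies these conditions. Their main theorem gives a reverse diffusion sampler that reaches error $\epsilon$ with
\begin{equation}\label{eq:vck_rate}
\tilde O\Big(\big(\beta^{d+3}(b+d)\,a^{-2}\epsilon^{-1}\big)^{2d+4}\Big)
\end{equation}
queries, where $\tilde O$ hides logarithmic factors. This result leaves three points open.
\begin{enumerate}
\item The cost grows like $\epsilon^{-(2d+4)}$, so high accuracy is out of reach.
\item For a Gaussian mixture with means of norm up to $D$, the constant $b$ is of order $D^2$. The bound then grows like $D^{4d+8}$, even with two components.
\item There is no lower bound for samplers that do not know the parameters, so the price of this ignorance is not identified.
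\end{enumerate}
\textit{What is the best possible dependence on the accuracy and on the separation of the modes, and what does it cost to attain it without knowing the parameters?}

\paragraph{Contributions}
We address the three points with one algorithm and matching lower bounds. Its cost is governed by a quantity $Q=KH$. Here $K$ is an effective number of modes, and $H$ is logarithmic in all the parameters.

First, the error after $n$ queries is at most $(\tilde O(Q/n))^{4n/d}$, and no sampler can beat $(cK/n)^{4n/d}$. The optimal budget for accuracy $\epsilon\to0$ is therefore
\[
\Big(\frac d4+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\]
Second, for mixtures of $p$ strongly log-concave components with curvature ratio $\kappa$ and large separation $D$, we have $Q=O(p\kappa^{d/2}\log D)$, and this many queries are necessary. Third, constant accuracy costs $O(Q)$ queries when the parameters are known and $\Theta(Q\log Q)$ when they are not.

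The algorithm does not simulate a diffusion. It searches for the modes at all dyadic scales, interpolates the density on the resulting partition, and corrects the interpolant by independent Metropolis--Hastings steps.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:main} states the results. Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:sketch} gives the steps of its analysis. Complete proofs are in the appendices.

\section{Related work}\label{sec:related}

We group the closest results by method and indicate which of their ideas we use.

\paragraph{Proposal-based algorithms}
For $\beta$-smooth potentials with second moment at most $m_2$, \citet{hezhang2025} obtain the complexity $(\beta m_2/(d\epsilon))^{\Theta(d)}$ in total variation. \citet{chak2024} analyzes importance sampling from a flattened target under a quadratic growth condition. Both methods use the constants of the problem, and their bounds in fixed dimension are polynomial in the radius and in $1/\epsilon$.

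The closest predecessor of our upper bound in the accuracy is due to \citet{holzmuller2025}. On the unit cube, under two-sided bounds on the derivatives, they observe that approximating the potential and then correcting the approximation gives superexponential convergence. We use the same principle. In our setting the domain is unbounded, the curvature is bounded on one side only, and no constant is known. We also identify the optimal exponent. Adaptive piecewise proposals appear in \citet{maddison2014} and \citet{achddou2019}, where they rely on known bounds for the density. We take defensive mixtures from \citet{hesterberg1995} and the minorization of the independence sampler from \citet{mengersen1996}.

\paragraph{Tempering and diffusion}
Simulated tempering samples mixtures of translates of one strongly log-concave density in time polynomial in $d$, $D$ and $1/\epsilon$ \citep{lee2018}. Reverse diffusion samplers for unnormalized densities are analyzed by \citet{huang2024}, \citet{he2024} and \citet{vacher2025}. When every marginal of the Ornstein--Uhlenbeck flow is log-smooth, \citet{heleishao2025} obtain a polynomial bound whose degree grows with the smoothness constant. Some of these bounds scale well with $d$, which ours does not. None of them is logarithmic in the separation.

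\paragraph{Parameter-free global optimization}
Refining the best cells at every scale, without knowing the smoothness, is the idea behind DIRECT \citep{jones1993} and SOO \citep{munos2011}. Our harmonic allocation of the budget across scales is that of SequOOL \citep{bartlett2019}, extended to arbitrarily coarse scales. Our volume assumption is a form of near-optimality dimension zero in the sense of these works. An optimizer only has to follow one minimizer. A sampler needs more: we must show that the whole partition supports a proposal that dominates the target at every point, with a constant close to one.

\paragraph{Lower bounds}
Hiding a mode in one of many disjoint regions is a standard device \citep{lee2018,chak2024,hezhang2025,zhou2026}. We apply it at many scales at once, with a different curvature at each scale. Our lower bound in the accuracy uses the fact that a decision tree of depth $n$ computes a polynomial of degree at most $n$ \citep[see][]{nisan1994}.

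\section{The main result and its application to Gaussian mixtures}\label{sec:main}

\subsection{Main result}

We write $|A|$ for the Lebesgue measure of a set $A$, and $\omega_d$ for the volume of the unit ball. The first assumption is that of \citet{vacher2025}.

\begin{assumption}[Semi-log-convexity]\label{ass:semi}
The potential $V$ is $C^2$, and $\nabla^2V\preceq\beta I_d$ for some $\beta>0$.
\end{assumption}

The second assumption replaces dissipativity.

\begin{assumption}[Volume growth and localization]\label{ass:vol}
The potential attains its minimum $V_*$, and there are $K,R\ge1$ such that
\begin{align}
|\{V\le V_*+t\}|&\le K\,\omega_d\,(2t/\beta)^{d/2}&&\text{for all }t\ge1,\label{eq:vol}\\
V(x)&\ge V_*+(d+2)\log\|x\|&&\text{whenever }\|x\|\ge R.\label{eq:loc}
\end{align}
\end{assumption}

By Assumption~\ref{ass:semi}, the set $\{V\le V_*+t\}$ contains a ball of radius $\sqrt{2t/\beta}$. Condition \eqref{eq:vol} says that its volume is at most that of $K$ such balls, wherever they lie. We therefore regard $K$ as an effective number of modes. The radius $R$ enters only through its logarithm. We set
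\[
H=\log(eKR)+|\log\beta|,\qquad Q=KH .
\]

\begin{proposition}\label{prop:diss}
If $V$ is $C^2$ and satisfies \eqref{eq:vck_ass}, then Assumption~\ref{ass:vol} holds with
\[
K=(\beta/a)^{d/2}(1+\sqrt b)^d,\qquad H\le C\log(2+\beta+b+1/a).
\]
\end{proposition}

The proof is in Appendix~\ref{app:examples}. The converse fails. For example, the potential $\|x\|^2(2+\sin(4\log(1+\|x\|^2)))$ satisfies both assumptions, but it has critical points of arbitrarily large norm.

\begin{theorem}[Main result, informal]\label{th:informal}
There is a sampler that uses only values of $V$, is tuned by its budget $n$ alone, and has the following property. Under Assumptions~\ref{ass:semi} and~\ref{ass:vol}, if $n\ge CQ\log^2(eQ)$, then
\[
\KL(\mu,\hat p)\le\Big(\frac{CQ\log^{d/2+3}n}{n}\Big)^{4n/d}.
\]
Thus error $\epsilon$ costs $\tilde O(Q)+O(\log(1/\epsilon))$ queries, and $(d/4+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ queries as $\epsilon\to0$. With another split of the budget, the same sampler has error at most $e^{-\sqrt n}$ as soon as $n\ge CQ\log(eQ)$.
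\end{theorem}

The formal statement is Theorem~\ref{th:main}. As in \citet{vacher2025}, the budget that is needed depends on the target, but the algorithm does not.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Assumptions}&\textbf{Input}&\textbf{Queries}\\ \hline
\citet{hezhang2025}&$\|\nabla^2V\|\le\beta$, second moment $\le m_2$&$V,\nabla V,\beta,m_2$&$(\beta m_2/\epsilon)^{O(d)}$\\ \hline
\citet{vacher2025}&Condition \eqref{eq:vck_ass}&$V$&$\tilde O\big((\beta^{d+3}(b+d)a^{-2}\epsilon^{-1})^{2d+4}\big)$\\ \hline
This paper&Condition \eqref{eq:vck_ass}&$V$&$\tilde O\big((\beta(1+b)/a)^{d/2}\big)+O(L)$\\ \hline
This paper&Assumptions \ref{ass:semi} and \ref{ass:vol}&$V$&$\tilde O(Q)+O(L)$\\ \hline
This paper, $\epsilon\to0$&Assumptions \ref{ass:semi} and \ref{ass:vol}&$V$&$(d/4+o(1))L/\log L$ (optimal)\\ \hline
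\end{tabular}}
\caption{\textbf{Query bounds in fixed dimension}, with $L=\log(1/\epsilon)$. The error is measured in total variation in the first row and in $\KL$ in the others.}
\label{table}
\end{table}

\paragraph{Overall comparison}
Table~\ref{table} compares the bounds. On the class \eqref{eq:vck_ass}, the parameters and the accuracy now contribute additively. The worst-case exponent of $b$ drops from $2d+4$ to $d/2$, and that of $\beta$ drops from $(d+3)(2d+4)$ to $d/2$. The gain is larger when $K$ is far below the bound of Proposition~\ref{prop:diss}. This is the case for mixtures with distant modes.

\subsection{Application to Gaussian mixtures}

\begin{proposition}\label{prop:mix}
Let $e^{-V}=\sum_{i=1}^pe^{-V_i}$, where each $V_i$ is $C^2$ and $\alpha I_d\preceq A_i\preceq\nabla^2V_i\preceq\beta I_d$ for constant matrices $A_i$ and some $\alpha>0$. Suppose that the minimizers of the $V_i$ have norm at most $D$. Then Assumptions~\ref{ass:semi} and~\ref{ass:vol} hold with the same $\beta$ and
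\[
K=e\,\Gamma(d/2+1)\sum_{i=1}^p\det(\beta A_i^{-1})^{1/2},\qquad H\le C\log(2+p+D+\beta+1/\alpha).
\]
\end{proposition}

The proof is in Appendix~\ref{app:examples}. Consider a mixture $\sum_iw_i\mathcal N(m_i,\Sigma_i)$ with $\|m_i\|\le D$, whose covariances have eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. Taking $A_i=\Sigma_i^{-1}$ gives
\[
Q\le Cp\,(\lambda_{\max}/\lambda_{\min})^{d/2}\log(2+p+D+\lambda_{\max}+1/\lambda_{\min}).
\]
The weights do not appear. With everything else fixed, the number of queries is $O(\log D\log\log D)$, where \eqref{eq:vck_rate} gives $\tilde O(D^{4d+8})$.

\subsection{Matching lower bounds}

The lower bounds hold for all randomized adaptive algorithms. The hard potentials are $C^\infty$, and a query at $x$ may return $V(x)$ together with all derivatives of $V$ at $x$. The proofs are in Appendices~\ref{app:lb_acc} and~\ref{app:lb_modes}.

\begin{theorem}[Accuracy]\label{th:lb_acc}
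Let $n\ge1$ and $2^d\le K\le2^dn$. For every algorithm that makes at most $n$ queries, there is a target satisfying Assumptions~\ref{ass:semi} and~\ref{ass:vol} with constants $K$, $\beta=K^{2/d}/2$ and $R=4(d+2)$, for which
\[
\TV(\mu,\hat p)\ge(cK/n)^{2n/d},\qquad\KL(\mu,\hat p)\ge(cK/n)^{4n/d}.
\]
For $K=2^d$, this target satisfies $\frac12I_d\preceq\nabla^2V\preceq\frac32I_d$ and $\nabla V(0)=0$.
\end{theorem}

Here $H\le C\log(eK)$. The base $Q/n$ in Theorem~\ref{th:informal} is thus correct up to logarithms on these classes, and the exponent $4n/d$ is exact. The targets for $K=2^d$ satisfy \eqref{eq:vck_ass} with $(a,b,\beta)=(1/2,0,2)$. On them, error $\epsilon$ requires $n(\frac4d\log n+C)\ge\log(1/\epsilon)$. Hence the constant $d/4$ is optimal within the class of \citet{vacher2025}, even with known parameters. The theorem concerns a fixed budget, as does \eqref{eq:vck_rate}. It also shows that the exact samplers mentioned in the introduction cannot have a deterministic cap on their queries.

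Let $\mathcal M(p,\kappa,D)$ be the class of mixtures in Proposition~\ref{prop:mix} with at most $p$ components, $\alpha=1/2$ and $\beta=\kappa$. Let $\mathcal F(Q)$ be the class of targets that satisfy Assumptions~\ref{ass:semi} and~\ref{ass:vol} for some constants with $KH\le Q$.

\begin{theorem}[Separation and adaptation]\label{th:lb_modes}
Consider algorithms whose total variation error is at most $1/5$ on every member of a class.
\begin{enumerate}
\item[(i)] Let $p\ge2$, $\kappa\ge C$ and $D\ge(p\kappa)^4$. Such an algorithm for $\mathcal M(p,\kappa,D)$ makes at least $c\,p\kappa^{d/2}\log D$ queries in expectation on some member.
\item[(ii)] Let $Q\ge C$. Such an algorithm for $\mathcal F(Q)$ makes at least $c\,Q\log Q$ queries in expectation on the standard Gaussian.
\end{enumerate}
\end{theorem}

With known constants, $O(Q)$ queries suffice (Remark~\ref{rem:known}), so (i) is tight. Part (ii) matches the last claim of Theorem~\ref{th:informal}. Not knowing the constants therefore costs a factor of order exactly $\log Q$.

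\section{The sampling algorithm}\label{sec:algo}

We first reduce sampling to the construction of a proposal that dominates the target. We then construct this proposal.

\subsection{Independent Metropolis--Hastings: from sampling to domination}

Write $f=e^{-V}$, and let $q$ be a positive probability density. From a point $x$, the independence sampler draws $y\sim q$ and moves there with probability
\[
\min\Big\{1,\frac{f(y)q(x)}{f(x)q(y)}\Big\}.
\]
Otherwise it stays at $x$. A run of $T$ steps uses $T+1$ queries. Unlike rejection sampling, the chain does not need to know a bound on $\mu/q$.

\begin{lemma}\label{lem:imh}
Suppose that $\mu\le Mq$ everywhere, with $M>1$, and that the initial law satisfies $\nu\le A\mu$. Let $T\ge1$ and $\delta=(1-1/M)^T$. The law $\hat p$ after $T$ steps satisfies
\[
\KL(\mu,\hat p)\le\frac{\delta}{1-\delta}\min\{1,A\delta\}.
\]
\end{lemma}

This follows from the classical minorization argument \citep{mengersen1996}. The proof is in Appendix~\ref{app:lemmas}. We want to obtain $M=1+n^{-2/d+o(1)}$ with $o(n)$ queries, and to spend the rest of the budget on the chain.

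\subsection{Construction of a proposal}

\paragraph{A multiscale search}
For $j\in\Z$, a \emph{cell of level $j$} is a cube $2^j(z+[0,1)^d)$ with $z\in\Z^d$. Its \emph{score} $s(E)$ is the minimum of $V$ over its $2^d$ vertices. \emph{Splitting} a cell means creating its $2^d$ children of level $j-1$ and querying their vertices. Given an integer $N\ge3$, set
\[
k_j=\Big\lceil\frac N{1+|j|}\Big\rceil .
\]
The search proceeds as follows.
\begin{enumerate}
\item Create the $2^d$ cells of level $N$ that tile $\Omega=[-2^N,2^N)^d$, and query their vertices.
\item For $j=N,N-1,\dots,-N+1$, consider the cells of level $j$ that have been created. Split the $k_j$ of them with the lowest scores, or all of them if there are fewer. Break ties by any fixed rule. Also split those that have the origin as a vertex.
\end{enumerate}
The created cells that are not split are the \emph{leaves}. They partition $\Omega$, and we denote their number by $\ell$. The number $S$ of splits is at most $2N(1+\log N)+2N+2^{d+1}N$. The number of queries and the number of leaves are therefore both at most
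\begin{equation}\label{eq:cost}
4^d(1+S)\le8^{d+1}N\log N .
\end{equation}

\paragraph{An interpolated proposal}
For a function $g$ and a cell $E$, let $I_Eg$ be the multilinear interpolant of $g$ at the vertices of $E$. Define $\hat f=I_Ef$ on each leaf $E$, and $\hat f=0$ outside $\Omega$. Let $\hat Z=\int\hat f$, and let $q_\infty(x)\propto(1+\|x\|^2)^{-(d+1)/2}$ be the standard Cauchy density. The proposal is
\begin{equation}\label{eq:q}
q=\Big(1-\frac2{N^2}\Big)\frac{\hat f}{\hat Z}+\frac1{N^2}\cdot\frac1\ell\sum_{E\text{ leaf}}\frac{\mathbf 1_E}{|E|}+\frac1{N^2}\,q_\infty .
\end{equation}
The first term is a finite mixture of products of triangular laws. Hence $q$ can be sampled and evaluated without further queries. The second term gives every leaf the same mass, whatever its size and position. It covers the tails of distant modes, where the Cauchy term would lose a power of $R$.

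\paragraph{The sampler}
Run the search. Let $\hat x$ be the queried point with the lowest potential, and let $\nu$ be the uniform law on the cube of side $2^{-N}$ centered at $\hat x$. Draw a point from $\nu$, run $T$ steps of the independence sampler with proposal $q$, and return the last state. The only inputs are $N$ and $T$.

\section{Sketch of proof of the main result}\label{sec:sketch}

The proof has three steps. We first compare $V$ on a cell with its values at the vertices. We then show that every leaf is either small enough for interpolation or of negligible mass. Finally, we deduce that $q$ dominates $\mu$.

Adding a constant to $V$ does not affect the algorithm, so we take $V_*=0$. We write $Z=\int f$. Assumptions~\ref{ass:semi} and~\ref{ass:vol} are in force throughout this section.

\begin{lemma}[One-sided interpolation]\label{lem:cell}
Let $E$ be a cell of side $h$, and let $u=\beta dh^2$.
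\begin{enumerate}
\item[(a)] On the closure $\bar E$, we have $s(E)\le V+u/8$ and $f\le e^{u/8}I_Ef$.
\item[(b)] For all $x,y$, we have $V(y)\le2V(x)+\beta\|x-y\|^2$. In particular, $V\le2s(E)+u$ on $E$.
\item[(c)] We have $h^d\sum_{v\in h\Z^d}f(v)\le e^{u/24}Z$.
\item[(d)] We have $\beta^{-d/2}\le Z\le CK\beta^{-d/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. With no lower bound on $\nabla^2V$, the interpolant need not be accurate to second order at a given point. Part (c) shows that its total mass is still controlled to second order, and this is all we need.

The following quantities are used only in the analysis:
\begin{equation}\label{eq:eta}
\xi=\frac QN\log\frac{eN}Q,\qquad\eta=C_*\,\xi^{2/d}\log N,\qquad C_*=\max\{6,\,22d(15d\omega_d)^{2/d}\}.
\end{equation}
We assume $N\ge C_0Q$, where $C_0$ is a large constant that depends only on $d$. Then $\xi$ is small and $\xi\ge1/N$, so
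\begin{equation}\label{eq:eta_range}
6N^{-2}\le\eta\le\tfrac12\log N .
\end{equation}
Put $u_j=\beta d\,4^j$. A leaf of level $j$ is \emph{fine} if $u_j\le\eta$, and \emph{coarse} otherwise.

\begin{proposition}[Coarse leaves are negligible]\label{prop:light}
If $N\ge C_0Q$, then every coarse leaf $E$ satisfies
\begin{equation}\label{eq:light}
\beta^{d/2}\,|E|\,\sup_{\bar E}f\le N^{-4}.
\end{equation}
Moreover, $\mu\le N^{-2}q_\infty$ outside $\Omega$.
\end{proposition}

The idea is that a cell violating \eqref{eq:light} has a low score. All cells of the same level with an equal or lower score lie in one sublevel set. By \eqref{eq:vol} there are at most $k_j$ of them, so the cell is split. Only $O(H+\log N)$ levels need this argument, because \eqref{eq:loc} handles the coarser ones.

\begin{proposition}[Domination]\label{prop:dom}
If $N\ge C_0Q$, then $\mu\le e^\eta q$ on $\R^d$ and $\nu\le e^{CN}\mu$.
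\end{proposition}

Both propositions are proved in Appendix~\ref{app:dom}. Together with Lemma~\ref{lem:imh}, they give the main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:semi} and~\ref{ass:vol} hold. In each of the following two cases, the sampler of Section~\ref{sec:algo} makes at most $n$ queries to $V$.
\begin{enumerate}
\item[(i)] Let $n\ge CQ\log(eQ)$, and take $N=\lfloor n/(8^{d+2}\log n)\rfloor$ and $T=\lfloor n/2\rfloor$. Then
\[
\KL(\mu,\hat p)\le e^{-\sqrt n}.
\]
\item[(ii)] Let $n\ge CQ\log^2(eQ)$, and take $N=\lfloor n/\log^2n\rfloor$ and $T=n-1-\lceil8^{d+1}N\log N\rceil$. Then
\begin{equation}\label{eq:main}
\KL(\mu,\hat p)\le\Big(\frac{CQ\log^{d/2+3}n}{n}\Big)^{4n/d}.
\end{equation}
\end{enumerate}
Let $\epsilon\in(0,1)$, $L=\log(1/\epsilon)$ and $\bar Q=Q\log^{d/2+3}(eQ)$. The choice (ii) gives $\KL(\mu,\hat p)\le\epsilon$ whenever
\begin{equation}\label{eq:budget}
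n\ge C\Big(\bar Q+\frac L{\log(e+L/\bar Q)}\Big).
\end{equation}
For fixed $Q$ and $\epsilon\to0$, it does so with $n=(d/4+o(1))L/\log L$.
\end{theorem}

\begin{remark}[Known constants]\label{rem:known}
If $K$, $R$ and $\beta$ are known, the harmonic quotas $k_j$ can be replaced by constant quotas on the relevant levels. Then $O(Q)$ queries give total variation error at most $1/5$.
\end{remark}

The theorem and the remark are proved in Appendix~\ref{app:main}.

\section{Conclusion}

In fixed dimension, a multi-modal target can be sampled without knowledge of its constants at a cost that is nearly linear in its effective number of modes. The other parameters enter only through logarithms. We determined the dependence on the accuracy including its leading constant, the dependence on the separation for mixtures, and the price of adaptation.

Some gaps remain. The bases of the upper and lower bounds on the error differ by logarithmic factors, and the two optimal regimes of Theorem~\ref{th:main} use different splits of the budget. Our lower bounds are expressed through $K$ and $H$, so we do not claim optimality for each triple $(a,b,\beta)$ in \eqref{eq:vck_ass}. The lower bound for mixtures uses one component that is not exactly Gaussian. Finally, \eqref{eq:vol} excludes heavy tails.

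\appendix

\section{Proofs of Propositions~\ref{prop:diss} and~\ref{prop:mix}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
Let $\rho=\sqrt{b/a}$. For a unit vector $v$ and $s>\rho$, condition \eqref{eq:vck_ass} gives
\[
\partial_sV(sv)\ge as-b/s\ge a(s-\rho).
\]
Hence $V$ attains its minimum, and
\[
V(x)-V_*\ge\frac a2(\|x\|-\rho)_+^2 .
\]
This standard bound also appears in \citet[Proposition 2.5]{chak2024}. At a minimizer $x_*$ we have $V(x)-V_*\le\frac\beta2\|x-x_*\|^2$, so $a\le\beta$.

The set $\{V\le V_*+t\}$ lies in the centered ball of radius $\rho+\sqrt{2t/a}$. For $t\ge1$, this radius is at most $\sqrt{2t/\beta}\,\sqrt{\beta/a}\,(1+\sqrt b)$. This proves \eqref{eq:vol}. Now take $R=\max\{1,2\rho,8(d+2)/a\}$. For $\|x\|\ge R$,
\[
V(x)-V_*\ge a\|x\|^2/8\ge(d+2)\|x\|,
\]
which implies \eqref{eq:loc}. The bound on $H$ follows from these values and from $1/\beta\le1/a$.
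\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
The Hessian of $V$ is the average of the $\nabla^2V_i$ minus the covariance of the $\nabla V_i$, both taken with the weights $e^{V-V_i}$. Hence $\nabla^2V\preceq\beta I_d$, as observed by \citet{vacher2025} for Gaussian mixtures.

Let $m_i$ minimize $V_i$, and put $\phi_i(x)=\frac12(x-m_i)^\top A_i(x-m_i)$. The potential $V$ tends to infinity, so it attains its minimum. We have $V_i\ge V_i(m_i)+\phi_i$ and $V_i(m_i)\ge V(m_i)\ge V_*$. Therefore
\begin{equation}\label{eq:mixdom}
e^{-(V-V_*)}\le\sum_ie^{-\phi_i}.
\end{equation}
For $t\ge1$, the map $y\mapsto y^{1/t}$ is subadditive. It follows that
\[
|\{V\le V_*+t\}|\le e\int e^{-(V-V_*)/t}\le e\sum_i\int e^{-\phi_i/t}=e\,(2\pi t)^{d/2}\sum_i\det(A_i)^{-1/2}.
\]
Since $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$, this is \eqref{eq:vol} with the stated $K$.

Take $R=\max\{1,2D,8(d+2+\log p)/\alpha\}$. For $\|x\|\ge R$, inequality \eqref{eq:mixdom} gives
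\[
V(x)-V_*\ge\alpha\|x\|^2/8-\log p\ge(d+2)\|x\|.
\]
This implies \eqref{eq:loc}. The bound on $H$ follows from $K\le Cp(\beta/\alpha)^{d/2}$ and $\alpha\le\beta$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:imh} and~\ref{lem:cell}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:imh}]
Let $P$ be the transition kernel. It preserves $\mu$. From any point $x$, the density of an accepted move to $y$ is
\[
\mu(y)\min\Big\{\frac{q(y)}{\mu(y)},\frac{q(x)}{\mu(x)}\Big\}\ge\frac{\mu(y)}M .
\]
Thus $P(x,\cdot)=M^{-1}\mu+(1-M^{-1})P'(x,\cdot)$ for a Markov kernel $P'$, which also preserves $\mu$. By induction,
\[
\hat p=(1-\delta)\mu+\delta\nu',\qquad\text{where }\nu'=\nu(P')^T\le A\mu .
\]
In particular $\hat p\ge(1-\delta)\mu$, so $\KL(\mu,\hat p)\le-\log(1-\delta)\le\delta/(1-\delta)$. Using $\log y\le y-1$, we also get
\[
\KL(\mu,\hat p)\le\int\frac{(\mu-\hat p)^2}{\hat p}\le\frac{\delta^2}{1-\delta}\int\frac{(\nu'-\mu)^2}\mu\le\frac{A\delta^2}{1-\delta}.\qedhere
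\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Assumption~\ref{ass:semi} gives $V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\frac\beta2\|y-x\|^2$. Hence every bounded random vector $Y$ with mean $x$ satisfies
\begin{equation}\label{eq:jensen}
\E V(Y)\le V(x)+\frac\beta2\E\|Y-x\|^2 .
\end{equation}

(a) For $x\in\bar E$, let $Y$ be the random vertex of $E$ with independent coordinates and mean $x$. Then $I_Ef(x)=\E f(Y)$ and $\E\|Y-x\|^2\le dh^2/4$. So $s(E)\le\E V(Y)\le V(x)+u/8$. By Jensen's inequality,
\[
f(x)\le e^{u/8}e^{-\E V(Y)}\le e^{u/8}\E f(Y).
\]

(b) Apply \eqref{eq:jensen} with $Y$ uniform on $\{y,2x-y\}$, and use $V(2x-y)\ge0$. For the second claim, take for $x$ a vertex with $V(x)=s(E)$.

(c) Let $Y$ be uniform on $v+[-h/2,h/2)^d$, so that $\E\|Y-v\|^2=dh^2/12$. As in (a), we get $f(v)\le e^{u/24}\E f(Y)$. Multiply by $h^d$ and sum over $v$. The cubes tile $\R^d$, which gives the claim.

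(d) If $x_*$ is a minimizer, then $V(x)\le\frac\beta2\|x-x_*\|^2$. Hence $Z\ge(2\pi/\beta)^{d/2}$. In the other direction, \eqref{eq:vol} gives
\[
Z=\int_0^\infty e^{-t}\,|\{V\le t\}|\,\ud t\le K\omega_d(2/\beta)^{d/2}\int_0^\infty e^{-t}(1+t)^{d/2}\,\ud t .\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:light} and~\ref{prop:dom}}\label{app:dom}

We first identify the relevant levels. Let
\[
J=\lceil3d(H+\log N)\rceil .
\]
Since $3\log2>2$, we have $2^J\ge e^{2dH}N^{2d}$. Each of $R$, $\beta$ and $1/\beta$ is at most $e^H$, and $H\ge1$. Therefore
\begin{equation}\label{eq:J}
2^J\ge\max\{R,\;N^2,\;\beta^{d/2}N^2\},\qquad u_{-J}\le N^{-2},\qquad u_J\ge N .
\end{equation}
Let $j_*$ be the largest integer with $u_{j_*}\le\eta$. By \eqref{eq:eta_range} and \eqref{eq:J}, we have $-J\le j_*<J$.

Next, $\log N=\log K+\log H+\log(N/Q)\le2H+\log(N/Q)$. Hence
\[
1+J\le5d(H+\log N)\le15dH\log(eN/Q)=\frac{15d\,\xi N}K .
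\]
For $C_0$ large, this gives $J\le N/2$. It also gives
\begin{equation}\label{eq:quota}
k_j\ge\frac N{1+J}\ge\frac K{15d\,\xi}\qquad\text{for }|j|\le J .
\end{equation}
Finally, $\ell\le N^2$ by \eqref{eq:cost}, again for $C_0$ large.

\begin{proof}[Proof of Proposition~\ref{prop:light}]
Let $E$ be a coarse leaf of level $j>j_*$ and side $h=2^j$. Since $j>-N$, the search has processed level $j$.

Suppose first that $j\ge J$. The cell $E$ was not split, so the origin is not one of its vertices. Thus $\|x\|\ge h\ge R$ on $\bar E$. By \eqref{eq:loc} and \eqref{eq:J},
\[
\beta^{d/2}h^d\sup_{\bar E}f\le\beta^{d/2}h^{-2}\le\beta^{d/2}4^{-J}\le N^{-4}.
\]

Suppose now that $j_*<j<J$ and that \eqref{eq:light} fails. Then some $x\in\bar E$ satisfies
\[
V(x)\le4\log N+\frac d2\log(\beta h^2)\le4\log N+\frac{u_j}2 .
\]
Lemma~\ref{lem:cell}(a) gives $s(E)\le4\log N+u_j$. By Lemma~\ref{lem:cell}(b), every cell of level $j$ with score at most $s(E)$ is contained in $\{V\le t\}$, where $t=8\log N+3u_j\ge1$. Since $u_j>\eta$ and $\eta\le\log N$, we have $t/u_j\le11\log N/\eta$. The cells are disjoint, so by \eqref{eq:vol} their number is at most
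\[
K\omega_d\Big(\frac{2t}{\beta h^2}\Big)^{d/2}=K\omega_d\Big(\frac{2dt}{u_j}\Big)^{d/2}\le K\omega_d\Big(\frac{22d\log N}\eta\Big)^{d/2}\le\frac K{15d\,\xi}\le k_j .
\]
The last two inequalities use \eqref{eq:eta} and \eqref{eq:quota}. Hence $E$ is among the $k_j$ created cells with the lowest scores, however ties are broken. So $E$ was split, a contradiction. This proves \eqref{eq:light}.

Finally, let $x\notin\Omega$. Then $\|x\|\ge2^N\ge R$. By Lemma~\ref{lem:cell}(d), \eqref{eq:loc} and \eqref{eq:J},
\[
\mu(x)\le\beta^{d/2}\|x\|^{-d-2}\le2^{J-N}N^{-2}\|x\|^{-d-1}.
\]
We have $2^{J-N}\le2^{-N/2}$ and $q_\infty(x)\ge c\|x\|^{-d-1}$. So $\mu(x)\le N^{-2}q_\infty(x)$ for $C_0$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
\emph{Mass of the interpolant.} On a coarse leaf, \eqref{eq:light} and Lemma~\ref{lem:cell}(d) give
\[
\int_E\hat f\le|E|\sup_{\bar E}f\le N^{-4}Z .
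\]
Since $\ell\le N^2$, the coarse leaves contribute at most $N^{-2}Z$ to $\hat Z$.

Now let $E'$ be a child of a cell $E$ of level $j$. By Lemma~\ref{lem:cell}(a), $f\le e^{u_j/8}I_Ef$ at the vertices of $E'$. Interpolation preserves inequalities and reproduces multilinear functions. Hence $I_{E'}f\le e^{u_j/8}I_Ef$ on $E'$.

Every fine leaf lies in a cell $F$ of level $j_*$. We iterate the last inequality and use $\sum_{j\le j_*}u_j/8\le\eta/6$. This gives $\hat f\le e^{\eta/6}I_Ff$ on that leaf. The integral of $I_Ff$ over $F$ is $|F|$ times the average of $f$ over the vertices. Put $h=2^{j_*}$ and sum over all cells of level $j_*$. By Lemma~\ref{lem:cell}(c), the fine leaves contribute at most
\[
e^{\eta/6}\sum_F\int_FI_Ff=e^{\eta/6}h^d\sum_{v\in h\Z^d}f(v)\le e^{5\eta/24}Z .
\]
Therefore $\hat Z\le e^{5\eta/24}(1+N^{-2})Z$.

\emph{Domination.} On a fine leaf, Lemma~\ref{lem:cell}(a) gives $f\le e^{\eta/8}\hat f$. Using the first term of \eqref{eq:q} and then \eqref{eq:eta_range}, we get
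\[
\frac\mu q\le\frac{e^{\eta/8}\hat Z}{(1-2N^{-2})Z}\le e^{\eta/3}\,\frac{1+N^{-2}}{1-2N^{-2}}\le e^{\eta/3+4N^{-2}}\le e^\eta .
\]
On a coarse leaf $E$, we use the second term of \eqref{eq:q}:
\[
\mu\le\beta^{d/2}f\le\frac1{N^4|E|}\le\frac1{N^2\ell\,|E|}\le q .
\]
Outside $\Omega$, Proposition~\ref{prop:light} gives $\mu\le N^{-2}q_\infty\le q$.

\emph{Initial law.} By \eqref{eq:loc}, a minimizer $x_*$ has norm at most $R<2^N$. So it lies in a leaf $E$, of some level $j$. If $E$ is fine, then $u_j\le\log N$. If $E$ is coarse, then \eqref{eq:light} and $f(x_*)=1$ give $(u_j/d)^{d/2}\le1$, so $u_j\le d$. In both cases, Lemma~\ref{lem:cell}(a) gives
\[
V(\hat x)\le s(E)\le u_j/8\le d\log N .
\]
By Lemma~\ref{lem:cell}(b) and $u_{-N}\le1$, we have $V\le2d\log N+1$ on the support of $\nu$. Lemma~\ref{lem:cell}(d) then yields
\[
\nu/\mu\le2^{dN}\cdot CK\beta^{-d/2}\cdot eN^{2d}\le e^{CN},
\]
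because $K\le N$ and $|\log\beta|\le H\le N$.
\end{proof}

\section{Proofs of Theorem~\ref{th:main} and Remark~\ref{rem:known}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:cost}, the sampler makes at most $8^{d+1}N\log N+T+1$ queries. In both cases this is at most $n$. In both cases, the condition on $n$ also ensures $N\ge C_0Q$ and $T\ge n/3\ge N$, provided that its constant is large enough.

Set $\delta=(1-e^{-\eta})^T$. By \eqref{eq:eta_range} we have $e^{-\eta}\ge N^{-1/2}$. Therefore
\[
\delta\le e^{-T/\sqrt N}\le\tfrac12,\qquad\text{and also}\qquad\delta\le\eta^T .
\]
Lemma~\ref{lem:imh} and Proposition~\ref{prop:dom} give
\begin{equation}\label{eq:two}
\KL(\mu,\hat p)\le2\min\big\{e^{-T/\sqrt N},\;e^{CN}\eta^{2T}\big\}.
\end{equation}

(i) Here $N\le n/512$, so $T/\sqrt N\ge7\sqrt n$. The first term of \eqref{eq:two} gives the claim.

(ii) Here $n-T\le Cn/\log n$. Since $\eta\ge N^{-2}$,
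\[
\eta^{2T}=\eta^{2n}\eta^{-2(n-T)}\le\eta^{2n}N^{4(n-T)}\le(C\eta^2)^n .
\]
The factor $2e^{CN}$ is also at most $C^n$. Moreover, $\xi\le CQ\log^3n/n$, so
\[
\eta^{d/2}\le\frac{CQ\log^{d/2+3}n}n .
\]
The second term of \eqref{eq:two} now gives \eqref{eq:main}.

To prove \eqref{eq:budget}, write $n=x\bar Q$ and $L=y\bar Q$. For $x\ge1$, we have $\log n\le C\log(eQ)\log(ex)$. The base in \eqref{eq:main} is then at most $C\log^{d/2+3}(ex)/x$. This is at most $x^{-1/2}$ once $x$ exceeds a constant. In that range,
\[
\KL(\mu,\hat p)\le\exp\Big(-\frac2d\,\bar Q\,x\log x\Big).
\]
Suppose that $x\ge C(1+y/\log(e+y))$ with $C$ large. Then $x\ge\sqrt{e+y}$, so $x\log x\ge Cy/2\ge dy/2$. The error is therefore at most $e^{-L}$.

Finally, for fixed $Q$, inequality \eqref{eq:main} reads $\KL(\mu,\hat p)\le\exp(-(4/d-o(1))\,n\log n)$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:known}]
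Take $N=T=\lceil C_0Q\rceil$. The integer $J$ of Appendix~\ref{app:dom} is now known. Use the quota $\lceil N/(1+J)\rceil$ for $|j|\le J$, and the quota $0$ for the other levels. The cells at the origin are still split at every level.

Appendix~\ref{app:dom} uses the quotas only through \eqref{eq:quota} and $\ell\le N^2$, and both remain true. The number of splits is at most
\[
(2J+1)\Big\lceil\frac N{1+J}\Big\rceil+2^{d+1}N\le CN .
\]
So the total cost is $O(Q)$. By \eqref{eq:two}, $\KL(\mu,\hat p)\le2e^{-\sqrt N}$. Pinsker's inequality concludes the proof for $C_0$ large.
\end{proof}

\section{Proof of Theorem~\ref{th:lb_acc}}\label{app:lb_acc}

In this appendix and the next, $\varphi(x)=e^{-\|x\|^2/2}$. We fix a $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$.

\paragraph{The targets}
Let $\kappa=K^{2/d}/4$, so that $1\le\kappa\le n^{2/d}$. Put $m=n+1$ and $r=m^{-1/d}/10$. Then $\kappa r^2\le1$. The cube $[1,2]^d$ contains $m$ disjoint closed balls of radius $2r$. Denote their centers by $z_1,\dots,z_m$. For $\sigma\in\{0,1\}^m$ and a small constant $c_0>0$, define $V_\sigma$ and $g_\sigma$ by
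\[
e^{-V_\sigma(x)}=\varphi(x)+c_0\kappa r^2\sum_{i=1}^m\sigma_i\,\chi\Big(\frac{x-z_i}r\Big)=\varphi(x)\big(1+g_\sigma(x)\big).
\]
The function $1/\varphi$ and its first two derivatives are bounded on $[1,2]^d$. Hence
\[
0\le g_\sigma\le Cc_0,\qquad\|\nabla g_\sigma\|\le Cc_0\kappa r\le Cc_0\sqrt\kappa,\qquad\|\nabla^2g_\sigma\|\le Cc_0\kappa .
\]
For $c_0$ small, we obtain $g_\sigma\le1/4$ and $\|\nabla^2V_\sigma-I_d\|\le\kappa/2$. So Assumption~\ref{ass:semi} holds with $\beta=2\kappa$.

Since $\|x\|\ge1$ on the support of $g_\sigma$, we also have $V_\sigma(x)\ge\|x\|^2/4$ and $V_\sigma(0)=0$. This gives Assumption~\ref{ass:vol} with the constants $(4\kappa)^{d/2}=K$ and $R=4(d+2)$. The case $\kappa=1$ gives the last sentence of the theorem.

Each bump has mass $w\int\varphi$, where $w=c_1\kappa m^{-1-2/d}$ for a constant $c_1>0$. For $c_0$ small, $mw\le1$. The half-space $A=\{x_1<0\}$ meets no bump. Writing $|\sigma|=\sum_i\sigma_i$, we get
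\[
\mu_\sigma(A)=\frac1{2(1+w|\sigma|)} .
\]

\paragraph{The alternating sum of the algorithm}
Fix the random seed. The answer to a query depends on at most one bit of $\sigma$, namely that of the ball containing the query. The output is thus computed by a decision tree of depth at most $n<m$. Each leaf of this tree is a subcube of $\{0,1\}^m$ with at least one free coordinate, and $(-1)^{|\sigma|}$ sums to zero on such a subcube. Let $\hat p_\sigma$ be the output law on $V_\sigma$. Averaging over the seed gives
\[
\sum_\sigma(-1)^{|\sigma|}\hat p_\sigma(A)=0 .
\]

\paragraph{The alternating sum of the targets}
We have $(1+wk)^{-1}=\int_0^\infty e^{-s(1+wk)}\,\ud s$. Therefore
\[
\sum_\sigma\frac{(-1)^{|\sigma|}}{1+w|\sigma|}=\int_0^\infty e^{-s}(1-e^{-ws})^m\,\ud s=\prod_{k=1}^m\frac{kw}{1+kw}\ge m!\Big(\frac w2\Big)^m\ge\Big(\frac{mw}{2e}\Big)^m .
\]
The second equality is a Beta integral, after the substitution $y=e^{-ws}$.

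The two alternating sums have $2^m$ terms. Subtracting them, we find a $\sigma$ with
\[
\TV(\mu_\sigma,\hat p_\sigma)\ge|\mu_\sigma(A)-\hat p_\sigma(A)|\ge\frac12\Big(\frac{mw}{4e}\Big)^{n+1}\ge\big(c\,\kappa\,n^{-2/d}\big)^n .
\]
In the last step we used $m\le2n$, and we absorbed the extra factor $mw/(8e)\ge c\,n^{-2/d}$ into $c^n$. Since $\kappa=K^{2/d}/4$, this is the bound in total variation. Pinsker's inequality gives the bound in $\KL$.\qed

\section{Proof of Theorem~\ref{th:lb_modes}}\label{app:lb_modes}

We start with the usual counting argument.

\begin{lemma}\label{lem:hit}
Let $B_1,\dots,B_m$ be disjoint closed sets. Suppose that $V_i=V_0$ outside $B_i$, and that $\mu_i\propto e^{-V_i}$ satisfies $\mu_i(B_i)\ge2/5$. An algorithm with total variation error at most $1/5$ on $V_1,\dots,V_m$ makes at least $m/5-1$ queries in expectation on $V_0$.
\end{lemma}

\begin{proof}
Let $\mathcal E_i$ be the event that a query or the output lies in $B_i$. On $V_i$, this event has probability at least $1/5$. With a common seed, the runs on $V_0$ and $V_i$ coincide until it occurs. So it has the same probability on $V_0$. A run with $k$ queries realizes at most $k+1$ of the events $\mathcal E_i$. Taking expectations proves the lemma.
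\end{proof}

The next lemma shows that a narrow component can be hidden exactly. Its tail is absorbed by a small change in a wide component.

\begin{lemma}\label{lem:hide}
There is a constant $\rho_0\ge1$ with the following property. Let $\kappa\ge8$, $w\ge1$, $\rho\ge\max\{\rho_0,w\kappa\}$ and $\|z\|\le2\rho$. Set $r=6\rho/\sqrt\kappa$ and
\[
g(x)=w\kappa^{d/2}e^{-\kappa\|x-z\|^2/2},\qquad g_z(x)=\chi\Big(\frac{x-z}r\Big)g(x).
\]
Then $\int g_z\ge\frac23w\int\varphi$. Moreover, $\varphi+g_z=e^{-U}+g$, where $\frac12I_d\preceq\nabla^2U\preceq2I_d$ and the minimizer of $U$ lies in the unit ball.
\end{lemma}

\begin{proof}
We have $\int g=w\int\varphi$. The fraction of this mass within distance $r$ of $z$ is the probability that a standard Gaussian vector has norm at most $6\rho$. For $\rho_0$ large, it is at least $2/3$.

Let $v=(g-g_z)/\varphi$, so that $\varphi+g_z=\varphi(1-v)+g$. The function $v$ vanishes when $s=\|x-z\|\le r$. Suppose that $s\ge r$, and put $y=\kappa s^2\ge36\rho^2$. Then
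\[
\frac{\|x\|^2}2\le s^2+4\rho^2\le\frac y8+\frac y9,\qquad\text{so}\qquad\frac g\varphi\le w\kappa^{d/2}e^{-y/4}.
\]
We have $w,\kappa\le y$ and $r\ge1$. The gradient of $\log(g/\varphi)$ is $x-\kappa(x-z)$, which has norm at most $2y$. Its Hessian is $(1-\kappa)I_d$. It follows that
\[
|v|+\|\nabla v\|+\|\nabla^2v\|\le Cy^{d/2+3}e^{-y/4}.
\]
The right-hand side tends to zero uniformly on $y\ge36\rho_0^2$ as $\rho_0\to\infty$. For $\rho_0$ large, the function $U=\|x\|^2/2-\log(1-v)$ is therefore well defined. It satisfies the Hessian bounds, and $\|\nabla U(0)\|\le1/2$. By strong convexity, its minimizer has norm at most $1$.
\end{proof}

We use one packing fact. The function $g_z$ is supported in the closed ball with center $z$ and radius $12\rho/\sqrt\kappa$. If $\kappa\ge C$, the annulus $\{\rho\le\|x\|\le2\rho\}$ contains at least $c\kappa^{d/2}$ disjoint such balls. The annuli for $\rho=4^j$, $j\in\Z$, are disjoint.

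\begin{proof}[Proof of Theorem~\ref{th:lb_modes}(i)]
Let $w=p-1$. For $1\le i\le w$, put $x_i=(5i\sqrt D,0,\dots,0)$. Define
\[
e^{-V_0}=\sum_{i=1}^w\varphi(\cdot-x_i).
\]
Consider the scales $\rho=4^j\in[D^{1/4},D^{1/2}]$. There are at least $c\log D$ of them. They satisfy $\rho\ge p\kappa\ge\rho_0$ when $\kappa\ge C$. For each index $i$, each such scale, and each center $z$ in the packing of the annulus, consider the target
\[
e^{-V}=e^{-V_0}+g_z(\cdot-x_i).
\]
Apply Lemma~\ref{lem:hide} to the $i$-th component. It shows that this target is a mixture of $p$ components with Hessians between $\frac12I_d$ and $\kappa I_d$. Their minimizers have norm at most $5p\sqrt D\le D$. So the target belongs to $\mathcal M(p,\kappa,D)$, and so does $V_0$.

The supports of the added terms are disjoint, because each lies within distance $2\sqrt D$ of its point $x_i$. Each added term has mass at least $\frac23\int e^{-V_0}$. Its support therefore has probability at least $2/5$ under the corresponding target. There are at least $c\,p\kappa^{d/2}\log D$ targets. Lemma~\ref{lem:hit} concludes the proof.
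\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb_modes}(ii)]
Let $e^{-V_0}=\varphi$ and $w=1$. Let $c_0\le1$ be a small constant. For every integer $j\in[Q^{1/4},Q^{1/2}]$, use the scale $\rho=4^j$ and the curvature
\[
\kappa_j=(c_0Q/j)^{2/d}.
\]
For $Q$ large, $\kappa_j$ exceeds any given constant and $\kappa_j\le Q^2\le4^j$. So Lemma~\ref{lem:hide} and the packing fact apply.

Each target $\varphi+g_z$ at scale $j$ belongs to $\mathcal M(2,\kappa_j,2\cdot4^j)$. By Proposition~\ref{prop:mix}, it satisfies the assumptions with $K\le C\kappa_j^{d/2}$ and $H\le Cj$. Hence $KH\le Cc_0Q$, where $C$ does not depend on $c_0$. For $c_0$ small, all these targets lie in $\mathcal F(Q)$.

As in (i), the supports of the added terms are disjoint, and each has probability at least $2/5$ under its target. Their number is at least
\[
\sum_{Q^{1/4}\le j\le Q^{1/2}}\frac{c\,c_0Q}j\ge c\,Q\log Q .
\]
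Lemma~\ref{lem:hit} concludes the proof.
\end{proof}

\end{document}
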